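# Reusable Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference uses a few gold-standard labels to correct many machine-learning predictions. Its guarantee is lost when a question or a model is chosen after seeing earlier results from the same labels. We show that, given enough unlabeled data, labels can be reused almost for free. For any $k$ adaptively chosen questions and models, we construct simultaneously valid confidence intervals. Up to logarithmic factors, each is as short as the prediction-powered interval that its own question and model would get from fresh data, plus a term $\sqrt k/N$, where $N$ is the number of unlabeled points. No procedure can avoid this term. When the feature distribution is known, the term vanishes and $n$ labels support $\exp(n/\mathrm{polylog}\,n)$ analyses. The results hold in finite samples for bounded statistics and finite label sets, with no assumptions on the feature space, the distribution, or the models.

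## 1 Introduction

Consider a research community that owns one gold-standard dataset and a much larger supply of unlabeled data. A first study combines the labels with a model's predictions and publishes a confidence interval. A second study reads the first and refines the question. A third retrains the model to agree with what has been published. Labels are expensive, so every study uses the same ones. For how long can the intervals be trusted?

Angelopoulos, Bates, Fannjiang, Jordan and Zrnic [1] motivated prediction-powered inference partly by the concern that errors compound when predictions feed later predictions. Their method protects against any error in a model that is independent of the labels. After the first publication, this independence is gone.

One response is to carry on as if each study were the first. The intervals stay short, but the questions and models can overfit the labels, and coverage fails.

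Another response is to ration the labels, by dividing them among the studies or by adding noise to every result. Coverage is restored, but the intervals widen polynomially with the number of studies.

This paper shows that validity and short intervals can be had together. The polynomial cost of adaptivity can be charged entirely to the unlabeled data. Each study keeps the root-$n$ rate and the variance reduction earned by its own model, up to logarithmic factors.

### 1.1 General principle

The method of [1] measures the error of a model with a *rectifier* computed from labeled data. Our starting point is that a reused labeled sample resembles an imperfect model: it is informative but biased. It can therefore be rectified by a second sample, the second by a third, and so on.

> **Reusable prediction-powered inference**
>
> 1. **Build a cascade.** Divide the labels into about $\log n$ blocks. Reweight each block, together with imputed labels on the unlabeled data, to imitate the next block.
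> 2. **Rectify only on disagreement.** Change the weights only when a question exposes a significant difference between a block and its imitation.
> 3. **Publish the imputation.** Pass the question down the cascade until it can be answered from the unlabeled data.

The number of changes allowed at each level is half the number allowed at the level below. The last block never triggers a change, so it remains as good as fresh. Every published answer agrees with it.

### 1.2 Further preliminaries

A curator holds $n$ independent draws $(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times\mathcal Y$, and $N$ further independent draws $\widetilde X_i$ from the marginal $P_X$. The measurable space $\mathcal X$ is arbitrary. The set $\mathcal Y$ has $K<\infty$ elements. Our widths depend on $K$ only through $\log K$, the number of digits in a label. We write $Ph=\int h\,dP$, and $C$ denotes a sufficiently large absolute constant.

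The community is represented by a single *analyst*. In round $t=1,\dots,k$, the analyst submits a function $g_t$ with values in $[-1,1]$ and a prediction rule $f_t$. The curator publishes an interval for
$$\mu_t=\mathbb E[g_t(X,Y)],$$
where $(X,Y)$ is a fresh draw from $P$. In the applications, $g_t$ is a coordinate of the gradient of a loss.

The pair $(g_t,f_t)$ may be any jointly measurable function of the earlier publications and of a random seed independent of the data. The analyst may know $P$ and have unlimited computing power, but does not see the raw samples.

The precision of a one-time analysis is governed by two variances, again taken over a fresh draw:
$$\sigma_{\Delta,t}^2=\operatorname{Var}\big(g_t(X,Y)-g_t(X,f_t(X))\big),\qquad \sigma_{f,t}^2=\operatorname{Var}\big(g_t(X,f_t(X))\big).$$
On fresh data, a variance-adaptive nonasymptotic prediction-powered interval has half-width of order
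$$\frac{\sigma_{\Delta,t}}{\sqrt n}+\frac{\sigma_{f,t}}{\sqrt N}+\frac1n.\tag{1}$$
This is our benchmark in every round.

### 1.3 Warmup: Why a cascade helps

This subsection is heuristic, and the proofs do not use it.

Suppose that $Y$ is binary and $P_X$ is known. Keep a public model and answer every question by imputation. Consult the labels only to ask whether the answer is off by more than $\tau$, and take a gradient step if it is. The model's squared error starts below 1 and falls by about $\tau^2$ per step, so there are $T\approx1/\tau^2$ steps.

Each step reveals about $\log k$ bits. The analyst can therefore overfit the labels by about $\sqrt{T\log k/n}$. Requiring this to be below $\tau$ gives the slow rate $\tau\approx(\log k/n)^{1/4}$.

Now insist on the fast rate $\tau^2=A\log k/n$, with $A$ a large constant. The overfitting bound becomes $A^{-1/2}$, which is useless as a margin of error. However, it says that the bias of the sample, as far as the analyst can expose it, has squared size $1/A$. The original model had squared error up to 1. A second sample should therefore be able to learn this bias in $T/A$ steps, a third should learn the bias of the second in $T/A^2$ steps, and after $O(\log n)$ samples no steps are left.

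Two difficulties remain. The tolerance must follow the unknown variance of each question, even one aimed at a small region where some block is badly unrepresentative. And $P_X$ must be replaced by a sample that is itself being reused. We handle the first with capped multiplicative weights, and the second by retiring regions on which the imputed weights grow large.

### 1.4 Related work

Refinements of [1] tune the use of the predictions [2], train the model by cross-fitting [3], and pursue semiparametric efficiency [4]. They treat an estimand fixed in advance.

Adaptive data analysis was introduced by Dwork et al. [5] and Hardt and Ullman [6]. Stability arguments give error $k^{1/4}/\sqrt n$ up to logarithms [7], and Feldman and Steinke [8] and Blanc [9] make this bound scale with each question's standard deviation. Steinke and Ullman [10] show that $n$ observations alone cannot support more than order $n^2$ questions.

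Logarithmic dependence on $k$ is possible with additional structure. On a small domain, private multiplicative weights [11] gives error of order $n^{-1/3}$ [7]. Lyu and Talwar [12] prove a matching lower bound for procedures whose answers also stay close to the sample averages; ours need not. Two works are closest to our setting. Ghazi et al. [13] show, for private query release, that public features allow the label set to take the place of the domain. Huh [14] applies lazy gradient updates to distributions that are dense relative to a known reference, along the lines of the first half of Section 1.3. Table 1 compares the resulting rates.

| Approach | Labeled-data part of the half-width |
|---|---|
| One analysis, fixed in advance | $\sigma_{\Delta,t}/\sqrt n+1/n$ |
| Dividing the labels among $k$ analyses | $\sigma_{\Delta,t}\sqrt{k/n}+k/n$ |
| Stability | $\sigma_{\Delta,t}\,k^{1/4}/\sqrt n+\sqrt k/n$ |
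| One holdout with lazy updates | $n^{-1/4}$, or $n^{-1/3}$ using privacy |
| **Theorem 1** | $\sigma_{\Delta,t}/\sqrt n+1/n$ |

*Table 1: Rates, with logarithmic factors omitted.*

The gap between upper and lower bounds for worst-case questions without unlabeled data is taken up in recent work of Gribelyuk et al. [15]. We claim no priority for that special case. Our contribution is to separate the labeled cost from the unlabeled cost, and to attain (1) question by question.

Several ingredients are borrowed. Lazy updates come from [11], and the counting of transcripts from [16]. The capped exponential weight is like that of MadaBoost [17], and our potential is a truncated variational form of relative entropy [18]. Telescoping across levels is familiar from multilevel Monte Carlo [19]. Lemma 2 is a multiplicative version of the monitor argument in [7].

## 2 Main theory: Adaptive estimation

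Let $n,k\ge2$ and $\alpha\in(0,1)$. Put
$$\kappa_n=C\,(\log n)^5\,\log(nK)\,\log(nk/\alpha),$$
and define $\kappa_N$ in the same way with $N$ in place of $n$.

**Theorem 1 (Reusable inference).** *Suppose $N\ge3n$. For every distribution $P$ and every analyst, the intervals $\hat\mu_t\pm w_t$ of Algorithm 3 satisfy the following with probability at least $1-\alpha$. For all $t\le k$,*
$$|\hat\mu_t-\mu_t|\ \le\ w_t\ \le\ \sigma_{\Delta,t}\sqrt{\frac{\kappa_n}{n}}+\sigma_{f,t}\sqrt{\frac{\kappa_N}{N}}+\frac{\kappa_n}{n}+\frac{\kappa_N\sqrt k}{N}.\tag{2}$$
*If $P_X$ is known, the terms involving $N$ are absent and the algorithm is deterministic.*

The first three terms are the benchmark (1), up to logarithms. The last term is no larger than the third, again up to logarithms, once $N\ge n\sqrt k$. The curator does not need to know the variances. With a finite unlabeled sample, the total cost is $O(kNK\log^2N)$ arithmetic operations and function evaluations.

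### 2.1 Algorithms

We build the procedure in three stages. All proofs are in Appendix A.

For use in Section 4, the first two stages allow the unlabeled data to come from any distribution $Q$ with $P_X\le\Gamma Q$, where $\Gamma\ge1$ is known. Theorem 1 needs only $Q=P_X$ and $\Gamma=1$.

**Proportion estimation.** The core algorithm answers $k$ adaptive queries $q:\mathcal X\times\mathcal Y\to[0,1]$. Its parameters are
$$L=1+\lceil\log_2\min(k,n)\rceil,\qquad m=\lfloor n/L\rfloor,\qquad T_j=2^{L-j},\qquad M=5kL,$$
$$\beta=\log(nk/\alpha),\qquad \Lambda=10\log(nK\Gamma),\qquad W=128\,\Gamma\Lambda,$$
$$\tau^2=\frac{160L\Lambda\beta}{m},\qquad s=\frac{6W}{N}\sqrt{M(\beta+\log N)},\qquad \xi=2s\sqrt\beta .$$

Let $P_1,\dots,P_L$ be the empirical distributions of disjoint labeled blocks of size $m$, and let $P_0=0$. Let $\widetilde P$ be the empirical distribution of the unlabeled data. If $Q$ is known, take $\widetilde P=Q$ and $s=\xi=0$ instead.

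Level $j$ maintains a function $c_j$ on $\mathcal X\times\mathcal Y$, initially zero. It determines an imputed mass $U_j$ and a *retired region* $R_j$:
$$U_j(x)=\frac1{nK}\sum_{y\in\mathcal Y}e^{c_j(x,y)},\qquad R_j=\{x:U_j(x)>W\}.$$
Level $j$ reweights block $j-1$ by $\omega(c_j)$, where $\omega(c)=\exp(\min\{c,1/L\})$.

> **Algorithm 1: Rectifier cascade**
>
> On receiving a query $q$:
>
> 1. Set $q_L=q\,\mathbf 1\{x\notin R_L\}$. For $j=L,\dots,2$, set $q_{j-1}=\omega(c_j)\,q_j\,\mathbf 1\{x\notin R_{j-1}\}$. Set $q_0=0$.
> 2. For $j=L,\dots,1$, omitting $j=1$ if $k<n$, perform the following *check*.
>    - With fresh Gaussian noise, compute
>    $$\bar d_j=\widetilde P\Big[\frac1{nK}\sum_y e^{c_j(\cdot,y)}q_j(\cdot,y)\Big],\qquad d_j=\bar d_j+\mathcal N(0,s^2),\qquad \hat b_j=P_{j-1}q_{j-1}+d_j .$$
>    - Look for the first $\eta\in\{\pm\frac13,\pm\frac14,\dots,\pm\frac1n\}$ such that
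>    $$\eta\,(P_jq_j-\hat b_j)-3\eta^2\hat b_j-2|\eta|\xi\ \ge\ \tau^2.\tag{3}$$
>    - If one exists, *update* $c_j\leftarrow c_j+\eta q_j$. If this is the $T_j$-th update of level $j$, abort and answer 0 from now on. Otherwise return to line 1.
> 3. If $k<n$, let $d_1=\bar d_1$ be $P_1q_1$ rounded down to a multiple of $1/n$.
>
> **Output:** $a=\sum_{j=1}^Ld_j$, truncated to $[0,1]$.

Line 3 covers the case of few queries, in which the first block can be read out directly.

**Proposition 1 (Proportion estimation).** *Suppose $n\ge128$, and either $N\ge\Gamma n$ or $Q$ is known. Put $r=9L\tau$ and $\varepsilon=9L\xi$. With probability at least $1-\alpha$, every answer of Algorithm 1 satisfies*
$$|a-Pq|\le r\sqrt{Pq}+r^2+\varepsilon .$$

**Mean estimation.** A signed function is first centered and then cut into layers of comparable magnitude. Let $J=\lceil\log_2n\rceil$. Run Algorithm 1 with $(2J+1)k$ in place of $k$, take $r$ and $\varepsilon$ accordingly, and set $\rho=r^2+\varepsilon$.

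> **Algorithm 2: Reusable mean estimation**
>
> On receiving $h:\mathcal X\times\mathcal Y\to[-1,1]$:
>
> 1. If $n<128$ or $Jr^2>1$, output $[-1,1]$.
> 2. Submit $(1+h)/2$ and receive $a$. Set $p=2a-1$ and $h'=(h-p)/2$.
> 3. For $0\le i<J$ and both signs, submit $q_i^\pm=2^i|h'|\,\mathbf 1\{2^{-i-1}<\pm h'\le2^{-i}\}$ and receive $a_i^\pm$.
> 4. Set $\hat v=\sum_i4^{-i}(a_i^++a_i^-)$ and $w=2r\sqrt{2J(2\hat v+12\rho)}+10\rho$.
>
> **Output:** $p+2\sum_i2^{-i}(a_i^+-a_i^-)\ \pm\ w$.

**Proposition 2 (Mean estimation).** *Suppose $N\ge\Gamma n$, and replace $K$ by $K\Gamma$ in $\kappa_n$ and $\kappa_N$. For any adaptively chosen $h_1,\dots,h_k$, with probability at least $1-\alpha$, each interval of Algorithm 2 contains $Ph_t$ and has half-width at most*
$$\operatorname{sd}(h_t)\sqrt{\frac{\kappa_n}n}+\frac{\kappa_n}n+\frac{\Gamma\kappa_N\sqrt k}{N}.$$
*If $Q$ is known, the last term is absent.*

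**Prediction-powered estimation.** Finally, we apply Algorithm 2 to each half of the usual decomposition into a rectifier and an imputed mean.

> **Algorithm 3: Reusable prediction-powered inference**
>
> Form three disjoint unlabeled samples of size $\lfloor N/3\rfloor$, and start two copies of Algorithm 2 at level $\alpha/2$. Copy A uses the labeled data and the first sample. Copy B uses the second sample, with a constant dummy label, as its labeled data, and the third as its unlabeled data. In round $t$:
>
> 1. Submit $\frac12\{g_t(x,y)-g_t(x,f_t(x))\}$ to copy A and receive an interval $I_A$.
> 2. Submit $g_t(x,f_t(x))$ to copy B and receive an interval $I_B$.
>
> **Output:** the Minkowski sum $2I_A+I_B$.

If $P_X$ is known, copy A uses it directly and $I_B$ is the single point $\mathbb E[g_t(X,f_t(X))]$.

### 2.2 Optimality

Every term in (2) is needed. The following bounds come from standard arguments and from [10].

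**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $N\ge n$ and $\sigma\in(0,1]$. In each case below there is a feature space on which every procedure, for some distribution with binary labels and some analyst, makes an error of at least the stated size with probability at least $c$.*

*(a) Error $c\sigma\sqrt{d/n}$, where $d=\lfloor\log_2k\rfloor\le n\sigma^2$. Here $P_X$ is known, $\sigma_{\Delta,t}\le\sigma$, and $\sigma_{f,t}=0$.*

*(b) Error $c\sigma/\sqrt N$. Here $\sigma_{\Delta,t}=0$ and $\sigma_{f,t}\le\sigma$.*

*(c) Error $c\min\{1,\sqrt k/N\}$, when $k,N\ge1/c$. Here $\sigma_{\Delta,t}=0$ and $\sigma_{f,t}^2\le\sqrt k/N$.*

Taking $\sigma^2=d/n$ in (a) gives a lower bound of order $\log k/n$. Thus both labeled terms in (2) have the optimal power of $\log k$.

## 3 Applications

### 3.1 Convex estimation with retrained models

Suppose each study chooses a convex loss $\ell_\theta$ with subgradient $g_\theta$, and wants to locate the minimizers of $\mathbb E[\ell_\theta(X,Y)]$. This covers the means, quantiles and regression coefficients treated in [1].

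The study probes parameter values $\theta'$ by submitting each coordinate of $g_{\theta'}$, assumed to lie in $[-1,1]$. It receives intervals $\hat\mu_i(\theta')\pm w_i(\theta')$.

**Corollary 1 (Convex estimation).** *Suppose all studies together use at most $k$ rounds of Algorithm 3. With probability at least $1-\alpha$, all half-widths obey (2), and for every study the set*
$$\Big\{\theta:\ \sum_i\hat\mu_i(\theta')(\theta_i-\theta_i')\le\sum_iw_i(\theta')\,|\theta_i-\theta_i'|\ \text{ for every probe }\theta'\Big\}$$
*contains all minimizers of that study's expected loss.*

The losses, probes and models may all depend on earlier output. For example, a study may train $f_t$ by gradient descent through the curator, select a subgroup and covariates, and then use $f_t$ for inference on the selected coefficients. Whenever retraining lowers $\sigma_{\Delta,t}$, the leading term of (2) falls in proportion.

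### 3.2 Fully labeled data

Given only $n$ observations, treat each entire observation as a feature and use half of them as unlabeled data.

**Corollary 2 (No unlabeled data).** *From $n\ge4$ independent observations on any space, one can give simultaneous $1-\alpha$ intervals for the means of $k$ adaptively chosen functions $h_t$ with values in $[-1,1]$. On the coverage event their half-widths are at most*
$$\operatorname{sd}(h_t)\sqrt{\kappa_n/n}+\kappa_n\sqrt k/n,$$
*where $K=1$ in $\kappa_n$.*

This removes the factor $k^{1/4}$ that multiplies the standard deviation in [8, 9].

## 4 Extensions

### 4.1 Inference on a finite population

Often the population is a fixed catalog, such as a proteome or a sky survey, whose features are all public. The unlabeled cost then disappears.

**Corollary 3 (Finite population).** *Suppose the curator labels a uniformly random set of $n$ units and keeps this set secret. Define $\mu_t$ and $\sigma_{\Delta,t}$ by averaging over the population. Then the conclusion of Theorem 1 holds with*
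$$w_t\le\sigma_{\Delta,t}\sqrt{\kappa_n/n}+\kappa_n/n,$$
*whatever the size of the population.*

For fixed $K$ and $\alpha$, these widths tend to zero whenever $\log k=o(n/\log^6n)$.

### 4.2 Inference under distribution shift

In Algorithm 1 the unlabeled data does not have to estimate $P_X$ accurately. It only has to place enough mass wherever $P_X$ does. For this reason Proposition 2 tolerates an unknown shift with $P_X\le\Gamma Q$, and the density ratio is never estimated.

In particular, $Q$ may be a generative model of the features. If the curator can integrate against $Q$, real unlabeled data is unnecessary for Proposition 2. The mismatch between $Q$ and $P_X$ then enters the width only through $\log\Gamma$.

## References

1. A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023. arXiv:2301.09633.
2. A. N. Angelopoulos, J. C. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
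3. T. Zrnic and E. J. Candès. Cross-prediction-powered inference. *PNAS*, 2024.
4. Z. Xu, D. Witten, and A. Shojaie. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
5. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
6. M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
7. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
8. V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
9. G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
10. T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015. arXiv:1410.1228.
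11. M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
12. X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
13. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On convex optimization with semi-sensitive features. *COLT*, 2024.
14. J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732.
15. E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
16. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
17. C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. *COLT*, 2000.
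18. X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.
19. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
20. M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

## Appendix A: Proofs

### A.1 Two lemmas

Let $\psi(c)=\int_{-\infty}^c\omega(u)\,du$ and $\varphi=\psi-1$. Then $\psi\ge0$ and $\varphi(0)=0$. Since $L\ge2$, we have $\omega\le e^{1/2}$. Hence $\varphi(c)\le2c$ for $c\ge0$, and $\psi(c)\le2\Lambda$ for $c\le\Lambda$.

The function $\log\omega$ is nondecreasing and 1-Lipschitz. Integrating from $c$ to $c+u$ gives, for either sign of $u$,
$$\psi(c+u)-\psi(c)\le\omega(c)(e^u-1).\tag{4}$$

The first lemma says that a fixed function is unlikely to separate two blocks.

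**Lemma 1.** *For $j\ge2$, a fixed bounded function $c\le\Lambda$, and $z>0$,*
$$\Pr\big\{P_jc-P_{j-1}\varphi(c)>3L\Lambda z/m\big\}\le e^{-z}.$$

*Proof.* Put $\lambda=1/(3L\Lambda)$ and $F(u)=e^{\lambda u}+e^{-\lambda\varphi(u)}$. The derivative $F'(u)$ has the sign of
$$\lambda(u+\varphi(u))-\min\{u,1/L\}.$$
For $u\le0$ this is nonnegative, because $\varphi(u)=e^u-1\ge u$ and $2\lambda\le1$. For $0\le u\le\Lambda$ it is nonpositive, because $\lambda(u+\varphi(u))\le u/(L\Lambda)$. Thus $F\le F(0)=2$ on $(-\infty,\Lambda]$.

By the AM–GM inequality, $(Pe^{\lambda c})(Pe^{-\lambda\varphi(c)})\le1$. The two blocks are independent, so
$$\mathbb E\exp\{\lambda m(P_jc-P_{j-1}\varphi(c))\}\le1.$$
Markov's inequality finishes the proof. ∎

A random set $R(S)$ computed from a sample $S$ is *$(1,\delta)$-differentially private* if
$$\mathbb E F(R(S))\le e\,\mathbb EF(R(S'))+\delta$$
for every $F$ with values in $[0,1]$ and all fixed samples $S,S'$ that differ in one point. The second lemma says that such a set cannot avoid the sample.

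**Lemma 2.** *Let $S$ consist of $N$ independent draws from $Q$, with empirical distribution $\widetilde P$. If $R=R(S)$ is $(1,\delta)$-differentially private, then for $z>0$,*
$$\Pr\big\{Q(R)>8(\widetilde P(R)+z/N)\big\}\le(N\delta+e^{-z})/z .$$

*Proof.* Define
$$V(R,S)=e^{-2}NQ(R)-\sum_i\mathbf 1\{\widetilde X_i\in R\},\qquad F(R,S)=\min\{1,e^{V(R,S)-z}\}.$$
Let $S^i$ be $S$ with its $i$-th point replaced by an independent draw $X'$. For fixed $R$, this replacement changes $F$ by a factor of at most $e$. Therefore
$$\begin{aligned}
\mathbb E[F\,Q(R)]&=\mathbb E\big[F(R(S),S)\mathbf 1\{X'\in R(S)\}\big]\\
&\le e\,\mathbb E\big[F(R(S^i),S)\mathbf 1\{X'\in R(S^i)\}\big]+\delta\\
&\le e^2\,\mathbb E\big[F(R(S^i),S^i)\mathbf 1\{X'\in R(S^i)\}\big]+\delta\\
&=e^2\,\mathbb E\big[F\,\mathbf 1\{\widetilde X_i\in R\}\big]+\delta .
\end{aligned}$$
Summing over $i$ gives $\mathbb E[FV]\le N\delta$. Pointwise, $FV\ge z\mathbf 1\{V\ge z\}-e^{-z}$, since $ve^v\ge-1$. Hence $\Pr\{V\ge z\}\le(N\delta+e^{-z})/z$. The claim follows because $e^2<8$. ∎

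We also use the Gaussian composition bound of [20]. Suppose that at most $M$ adaptively chosen statistics are released with independent $\mathcal N(0,s^2)$ noise, and that each statistic changes by at most $D$ when one data point changes. Put $\gamma=MD^2/(2s^2)$. Then any function of the releases is $(\gamma+2\sqrt{\gamma\log(1/\delta)},\delta)$-differentially private. In particular, it is $(1,\delta)$-differentially private if $\delta\le1/e$ and $s=2D\sqrt{M\log(1/\delta)}$.

### A.2 Proof of Proposition 1

Since $n\ge128$, we have $L\le n/14$. Let $\nu_j\le T_j$ be the total number of updates at level $j$. The *final state* is the state after the last answer, or at the abort if there is one.

**Step 1: Deterministic facts.** Since $\omega\le e^{1/L}$, we always have $0\le q_j\le e<3$.

The function $q_j$ vanishes on $R_j$, so $c_j$ never changes there. Thus $R_j$ can only grow. Off $R_j$ we have $c_j\le\log(WnK)$, and an update adds at most 1. Consequently, at all times,
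$$c_j\le1+\log(WnK)\le\Lambda.$$

The function averaged in $\bar d_j$ is at most $3U_j$ and vanishes on $R_j$. It therefore takes values in $[0,3W]$.

Every pass through line 2 ends in an answer or an update. There are fewer than $2^L<4k$ updates, so there are at most $M=5kL$ checks.

**Step 2: Counting runs.** Fix $j\ge2$. Condition on the analyst's seed, the noise sequence, the unlabeled data, and all blocks other than $j-1$ and $j$.

These two blocks are read only by checks at levels $j-1$, $j$ and $j+1$, and by line 3 when $j=2$ and $k<n$. A check influences the run only through whether it updates and which $\eta$ it uses. In particular, each $d_i$ computed in a check is determined by the current state, the query, and the conditioned variables.

The entire run can therefore be reconstructed from a list. For each update at these three levels, the list records the index of the check and the value of $\eta$. When $j=2$ and $k<n$, level 1 has no updates, and the list instead records the $k\le T_1$ rounded values from line 3.

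With $T_{L+1}=0$, the list has at most $T_{j-1}+T_j+T_{j+1}\le4T_j$ entries. Allowing blanks, each entry has at most
$$1+2nM+(3n+1)\le n^2k\le e^{2\beta}$$
possible values. Hence the sequence of queries and states belongs to a collection of at most $e^{8T_j\beta}$ candidates, and this collection does not depend on blocks $j-1$ and $j$. Every candidate obeys the bound $c_j\le\Lambda$ from Step 1.

**Step 3: A good event.** We claim that for each $j\ge2$, each of the following fails in the final state with probability at most $e^{-\beta}$:
$$P_jc_j-P_{j-1}\varphi(c_j)\le27L\Lambda T_j\beta/m,\tag{5}$$
$$P_{j-1}(R_{j-1})\le2P_X(R_{j-1})+9T_j\beta/m,\tag{6}$$
$$P_X(R_{j-1})\le8\Gamma\widetilde P(R_{j-1})+8\beta/m.\tag{7}$$

For (5), apply Lemma 1 with $z=9T_j\beta$ to each candidate and take a union bound.

For (6), use the same union bound. A fixed set $R$ satisfies $\mathbb Ee^{mP_{j-1}(R)}\le e^{2mP_X(R)}$, so $P_{j-1}(R)>2P_X(R)+z/m$ has probability at most $e^{-z}$.

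For (7), condition instead on the labeled data and the analyst's seed. The unlabeled sample enters the run only through at most $M$ noisy averages. One unlabeled point changes each average by at most $3W/N$. By the choice of $s$, the final $R_{j-1}$ is $(1,\delta)$-differentially private with $\delta=e^{-\beta}/N$. Apply Lemma 2 with $z=\beta\ge2$, and use $P_X\le\Gamma Q$ and $N\ge\Gamma m$. If $Q$ is known, (7) is immediate.

We need two more events. First, all noise variables have absolute value at most $\xi$, except with probability $2Me^{-2\beta}\le e^{-\beta}$.

Second, Step 2 with $j=L$ leaves at most $ke^{8\beta}\le e^{9\beta}$ candidate queries. For a fixed query, Bernstein's inequality gives $|P_Lq-Pq|\le\sqrt{2zPq/m}+z/m$, except with probability $2e^{-z}$. Take $z=11\beta$. Then, except with probability $e^{-\beta}$, every submitted query satisfies
$$|P_Lq-Pq|\le\tau\sqrt{Pq}+\tau^2.\tag{8}$$

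The total failure probability is at most $3Le^{-\beta}\le\alpha$. From now on, assume that all these events hold.

**Step 4: Every update raises a potential.** Define
$$\Phi_j=P_jc_j-P_{j-1}\big[\mathbf 1\{x\notin R_{j-1}\}\,\psi(c_j)\big]-\widetilde PU_j,$$
where the middle term is zero for $j=1$. Initially $\Phi_1=-1/n$, and $\Phi_j=-1-1/n$ for $j\ge2$.

An update at another level can affect $\Phi_j$ only by enlarging $R_{j-1}$. This cannot decrease $\Phi_j$, because $\psi\ge0$.

Consider an update at level $j$. Let $b_j=P_{j-1}q_{j-1}+\bar d_j$, so that $|b_j-\hat b_j|\le\xi$. Since $|\eta q_j|\le1$ and $q_j\le3$,
$$e^{\eta q_j}-1\le(\eta+3\eta^2)q_j .$$
By (4) and the definition of $q_{j-1}$, the two subtracted terms in $\Phi_j$ increase by at most $(\eta+3\eta^2)b_j$ in total. So $\Phi_j$ increases by at least
$$\eta(P_jq_j-b_j)-3\eta^2b_j\ \ge\ \eta(P_jq_j-\hat b_j)-3\eta^2\hat b_j-2|\eta|\xi\ \ge\ \tau^2 .$$

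**Step 5: No level exhausts its budget.** In the final state, put
$$G_j=\nu_j\tau^2+W\widetilde P(R_j).$$
We prove by induction that $G_j<T_j\tau^2$. We use Step 4 together with $\widetilde PU_j\ge W\widetilde P(R_j)$.

If $k<n$, then $G_1=0$. If $k\ge n$, then $T_1\ge n$, and $G_1\le\Lambda+1/n<T_1\tau^2$.

For $j\ge2$, compare the initial and final values of $\Phi_j$ and use $\psi(c_j)\le2\Lambda$. This gives
$$G_j\le\frac1n+\big[P_jc_j-P_{j-1}\varphi(c_j)\big]+2\Lambda P_{j-1}(R_{j-1}).$$
Substituting (5)–(7),
$$\begin{aligned}
G_j&\le\frac1n+\frac{(27LT_j+18T_j+32)\Lambda\beta}{m}+32\Gamma\Lambda\,\widetilde P(R_{j-1})\\
&\le\frac{78L\Lambda T_j\beta}{m}+\frac{G_{j-1}}4\\
&<\frac{T_j\tau^2}2+\frac{T_{j-1}\tau^2}4=T_j\tau^2 .
\end{aligned}$$
Thus $\nu_j<T_j$ for every $j$, and the algorithm never aborts. Since $T_L=1$, level $L$ is never updated. Hence $R_L$ stays empty and $q_L=q$ throughout.

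**Step 6: Accuracy.** Consider the last pass for a query $q$, in which no update occurs. Fix an integer $3\le i\le n$. Inequality (3) fails for both $\eta=1/i$ and $\eta=-1/i$, so
$$|P_jq_j-b_j|\le3b_j/i+i\tau^2+4\xi.\tag{9}$$
When $k<n$, this also holds for $j=1$, because the rounding error is at most $1/n\le\tau^2$.

For $0\le j\le L$, let $A_j=P_jq_j+\sum_{l>j}\bar d_l$. Then
$$A_j-A_{j-1}=P_jq_j-b_j,\qquad b_j\le A_{j-1},\qquad A_L=P_Lq .$$
The untruncated answer is within $L\xi$ of $A_0$.

Put $D=\max_j|A_j-A_L|$. Summing (9) gives
$$D\le L\{3(A_L+D)/i+i\tau^2+4\xi\}.$$
Choose $i=\lceil6L+\sqrt{A_L}/\tau\rceil$. This is allowed because $i\le7L+\sqrt n\le n$. Since $3L/i\le1/2$,
$$D\le6LA_L/i+2Li\tau^2+8L\xi\le8L\tau\sqrt{A_L}+14L^2\tau^2+8L\xi .$$
By (8), $\sqrt{A_L}\le\sqrt{Pq}+\tau$. Truncation cannot increase the error, so
$$|a-Pq|\le L\xi+D+\tau\sqrt{Pq}+\tau^2\le9L\tau\sqrt{Pq}+23L^2\tau^2+9L\xi .$$
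This is at most $r\sqrt{Pq}+r^2+\varepsilon$. ∎

### A.3 Proof of Proposition 2

Substituting the parameters gives
$$Jr^2\le\frac{C(\log n)^5\log(nK\Gamma)\log(nk/\alpha)}n,\qquad \varepsilon\le\frac{C\,\Gamma(\log n)^2\log(nK\Gamma)\log(Nk/\alpha)\sqrt k}{N}.$$
If line 1 applies, then $\kappa_n/n\ge1$ and there is nothing to prove. Otherwise, work on the event of Proposition 1.

**Coverage.** Let $v=\sum_i4^{-i}(Pq_i^++Pq_i^-)$. The layers reproduce $h'$ up to an error of $2^{-J}\le1/n\le\rho$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_i2^{-i}(a_i^+-a_i^-)-Ph'\Big|\le\rho+\sum_{i,\pm}2^{-i}\Big(r\sqrt{Pq_i^\pm}+\rho\Big)\le r\sqrt{2Jv}+5\rho .$$
Every answer also satisfies $|a-Pq|\le Pq/2+2\rho$. Hence $|\hat v-v|\le v/2+6\rho$, and
$$v\le2\hat v+12\rho\le3v+24\rho .$$
Since $Ph=p+2Ph'$, the left inequality proves coverage.

**Width.** On layer $i$ we have $2^{-i}<2|h'|$, so $v\le2P(h'^2)$. The first answer gives $|p-Ph|\le2(r+\rho)$, so $\sqrt{P(h'^2)}\le\operatorname{sd}(h)/2+r+\rho$. Using $Jr^2\le1$,
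$$w\le C\big\{r\sqrt J\,(\operatorname{sd}(h)+r+\rho+\sqrt\rho)+\rho\big\}\le C'\big\{r\sqrt J\operatorname{sd}(h)+Jr^2+\varepsilon\big\}$$
for an absolute constant $C'$. This is the stated bound. ∎

### A.4 Proof of Theorem 1

The two copies use independent data and independent noise. From the viewpoint of either copy, the analyst together with the other copy is again an admissible analyst.

Proposition 2 therefore applies to both copies, and both conclusions hold with probability at least $1-\alpha$. Twice the target of copy A plus the target of copy B equals $\mu_t$. The two submitted functions have standard deviations $\sigma_{\Delta,t}/2$ and $\sigma_{f,t}$. Adding the half-widths and enlarging $C$ gives (2).

If $P_X$ is known, copy A uses no noise and copy B is not needed. ∎

### A.5 Proof of Theorem 2

**(a)** Let $X$ be uniform on $\{1,\dots,d\}$, and put $\gamma=\frac14\sqrt{d/(n\sigma^2)}$. For $u\in\{-1,1\}^d$, let
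$$P_u(Y=1\mid X=x)=\sigma^2(1+\gamma u_x)/2 .$$
Take $f_t=0$, and submit $y\mathbf 1\{x\in A\}$ for all $2^d\le k$ sets $A$. The variance conditions hold.

If $u$ and $u'$ differ in one coordinate, the relative entropy between the two data distributions, in one of the two orders, is at most $8n\sigma^2\gamma^2/d=1/2$. Their total variation distance is thus at most $1/2$. By Assouad's argument, for uniform $u$, any estimate of $u$ has expected Hamming error at least $d/4$. Its Hamming error is therefore at least $d/8$ with probability at least $1/7$.

Suppose all answers have error below $\sigma^2\gamma/32$. Any $u'$ consistent with the answers to this accuracy differs from $u$ in fewer than $d/16$ coordinates of each sign, and so in fewer than $d/8$ overall. Hence, with probability at least $1/7$, some error is at least $\sigma^2\gamma/32=\sigma\sqrt{d/n}/128$.

**(b)** Let $X\in\{-1,1\}$ have mean $\pm1/(8\sqrt N)$, let $Y=0$, and submit $g(x,y)=\sigma x$. By Pinsker's inequality, the two laws of the $n+N\le2N$ observations are within total variation distance $1/2$. The two targets differ by $\sigma/(4\sqrt N)$, which proves the claim.

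**(c)** We use the following form of [10, Theorem 1.2]. There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ such that, for every $n_0\ge C_0$, there is a finite domain on which no procedure with $n_0$ observations answers $C_0n_0^2$ adaptive bounded queries within $c_0$, with probability at least $1-c_0$, for all distributions and analysts.

Take $n_0=\min\{N,\lfloor\sqrt{k/C_0}\rfloor\}$ and $\pi=c_0n_0/(4N)$. Given a distribution $H$ on that domain, add a point $\bot$ and set $P_X=(1-\pi)\delta_\bot+\pi H$ and $Y=0$. Extend each query by zero at $\bot$. The queries ignore $y$, so $\sigma_{\Delta,t}=0$ and $\sigma_{f,t}^2\le\pi\le\sqrt k/N$.

By Markov's inequality, $n_0$ draws from $H$ suffice to simulate $2N$ draws from $P_X$, except with probability $c_0/2$. Suppose a procedure had all errors at most $c_0\pi$ with probability at least $1-c_0/2$ on all these problems. Dividing its answers by $\pi$ would contradict [10]. ∎

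### A.6 Proofs of Corollaries 1–3

**Corollary 1.** For any minimizer $\theta^*$ and probe $\theta'$, convexity gives
$$\langle\mathbb Eg_{\theta'},\theta^*-\theta'\rangle\le\mathbb E\ell_{\theta^*}-\mathbb E\ell_{\theta'}\le0 .$$
On the event of Theorem 1, the $i$-th coordinate of $\mathbb Eg_{\theta'}$ is within $w_i(\theta')$ of $\hat\mu_i(\theta')$. The defining inequalities of the set follow. ∎

**Corollary 2.** Apply Proposition 2 with $K=\Gamma=1$ and both sample sizes equal to $\lfloor n/2\rfloor$, and enlarge $C$. ∎

**Corollary 3.** Take the identity of a unit as its feature, so that $P_X$ is uniform and known. Convert the sample into $n$ draws with replacement as follows. If $u$ distinct units have been drawn from a population of size $N$, repeat a uniformly chosen one of them with probability $u/N$. Otherwise, take a uniformly chosen unused unit from the labeled set. The resulting draws are independent and uniform on the population, so the last statement of Theorem 1 applies. ∎

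## Appendix B: Cases where the guarantee is weak

**Moderate sample sizes.** Theorem 1 determines rates. Its constants and logarithmic factors are large, and the algorithm as stated gives trivial intervals at the sample sizes used in the experiments of [1]. We do not know whether any extra power of $\log n$ is necessary.

**Labels seen directly.** All access to the samples must go through the curator. A model trained on the raw gold-standard data is not covered.

**Very rich labels.** The running time is linear in $K$, and some dependence of the width on $K$ is unavoidable. If $X$ is constant and $\mathcal Y$ is the hard domain of [10], unlabeled data carries no information, and the labels are exhausted after order $n^2$ questions.
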